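# A SHORT PROOF THAT NAIVE PENALIZED SPLINE ESTIMATORS OF DERIVATIVES CONVERGE AT OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, elementary proof of the $L_2$ risk bound of Antwi Boasiako and Staudenmayer (2022) for derivatives of a penalized spline. An inequality for polynomials removes the derivative from the problem, and a change of basis reduces the remaining risk to three scalar sums. We also make explicit two conditions on the penalty that the original proof uses without listing them, and show that neither can be dropped.

## 1. Introduction

Suppose that we observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $f\in\mathcal C^p[0,1]$ and the points $x_i\in[0,1]$ are fixed or conditioned on. The errors are independent, with mean $0$ and variance $\sigma^2$. The *naive* estimator of $f^{(r)}$ fits a penalized spline $\hat f$ to the data and differentiates it $r$ times. Antwi Boasiako and Staudenmayer (2022), hereafter ABS, bounded its $L_2$ risk. Their bound shows that a single choice of tuning parameters gives the optimal rates of Stone (1982) for $f$ and for its derivatives.

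Earlier work has reached bounds of this kind by three routes. The first works with the matrix formula for the estimator. It was taken by Zhou and Wolfe (2000) for derivatives of regression splines, by Xiao (2019) for general penalized splines with $r=0$, and then by ABS. The proof in ABS draws on the expansion of spline approximation error by Barrow and Smith (1978), an estimate of Agarwal and Studden (1980), the theorem of Demko (1977) on inverses of band matrices, and a trace bound of Xiao (2019).

The second route diagonalizes the penalty, following Demmler and Reinsch (1975). Claeskens et al. (2009) used it to bound the error of $\hat f$ at the design points under an integral penalty. Kalogridis and Van Aelst (2021) built on their theorem to obtain rates in probability for derivatives of M-type estimators. The third route analyzes the objective function in a Sobolev-type norm (Huang and Su, 2021; Kalogridis et al., 2023). It covers many loss functions, and the latter paper treats derivatives. Its conclusions hold in probability and under further restrictions on the tuning parameters.

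We show that the second route, preceded by one deterministic step, proves the whole theorem of ABS. That step says that a spline which is close to $f$ has derivatives close to those of $f$. None of the results above is needed as an input. We use only linear algebra, Taylor's formula and the basic properties of B-splines in Section 2.1.

The individual devices are classical, and the contribution is the argument assembled from them. Passing to derivatives by an inverse inequality is standard in approximation theory; see Stone (1985) for related derivative bounds for unpenalized splines. The scalar sums are estimated as in smoothing spline theory (Craven and Wahba, 1979). The induction in Lemma 2 is from de Boor (1978, Chapter XII). Lemma 3 is known from Zhou et al. (1998), and its proof is the usual integration by parts. We prove each of these in full.

Section 2 defines the estimator and Section 3 states the theorem. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes. The proof is in the appendix.

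## 2. Splines & the Naive Estimator

### 2.1 Splines

Fix $q\ge2$ and knots $0=t_0<\dots<t_{K+1}=1$. Put $h_i=t_i-t_{i-1}$ and $h=\max_i h_i$. Let $\mathcal S$ be the space of splines of order $q$, that is, the $\mathcal C^{q-2}$ functions that are polynomials of degree less than $q$ between knots. Its dimension is $N=K+q$. Splines of order $1$ are step functions.

Write $B=(B_1,\dots,B_N)$ for the B-spline basis. The auxiliary knots may be repeated at the endpoints or placed outside $[0,1]$ with gaps $O(h)$. The $B_j$ are nonnegative and sum to one on $[0,1]$, and each is supported on at most $q$ adjacent knot intervals.

When $h/\min_i h_i$ is bounded, the basis is also stable. There are constants $c,C>0$ such that, for every knot interval $I\subset[0,1]$ and every $\alpha\in\mathbb R^N$,
$$c\,h\sum_{j:\,B_j\not\equiv0\text{ on }I}\alpha_j^2\;\le\;\int_I(B\alpha)^2\;\le\;C\,h\sum_{j:\,B_j\not\equiv0\text{ on }I}\alpha_j^2. \tag{2.1}$$
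To see this, rescale $I$ to unit length. The $q$ B-splines in the sum form a basis of the polynomials of degree less than $q$ on $I$. They depend continuously on the neighboring knots, which range over a compact set. These are textbook facts (de Boor, 1978).

### 2.2 The Penalized Fit & Its Derivatives

Let $P_m$ be a symmetric positive semi-definite $N\times N$ matrix, and set $J(g)=\alpha^TP_m\alpha$ for $g=B\alpha$. Given $\lambda_n\ge0$, the penalized spline $\hat f$ minimizes
$$\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda_nJ(g) \tag{2.2}$$
over $g\in\mathcal S$. The naive estimator is $\hat f^{(r)}$.

For the P-splines of Eilers and Marx (1996), all knots are equally spaced and $J(g)=h^{1-2m}\sum_j(\Delta^m\alpha_j)^2$, where $\Delta$ is the backward difference. The factor $h^{1-2m}$ fixes the scale of $\lambda_n$. For O-splines, $J(g)=\int_0^1(g^{(m)})^2$ with $m<q$.

## 3. Main Results

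### 3.1 Notation

We write $\|g\|$ for the $L_2[0,1]$ norm, $\|g\|_\infty$ for the supremum norm, and $|\alpha|$ for the Euclidean norm. The empirical inner product is $\langle u,v\rangle_n=n^{-1}\sum_iu(x_i)v(x_i)$, with seminorm $\|\cdot\|_n$. The modulus of continuity is $\omega(g,h)=\sup_{|x-x'|\le h}|g(x)-g(x')|$. The eigenvalues of $P_m$ are $\mu_1\le\dots\le\mu_N$.

The relation $a\lesssim b$ means $a\le Cb$ for all large $n$, with $C$ independent of $n$. We write $a\asymp b$ when $a\lesssim b\lesssim a$.

### 3.2 Assumptions

We keep the numbering of ABS.

1. $K=o(n)$.
2. $\max_i|h_{i+1}-h_i|=o(K^{-1})$.
3. The ratio $h/\min_ih_i$ is bounded, so that $h\asymp K^{-1}$.
4. The empirical distribution function $Q_n$ of the design satisfies $\|Q_n-Q\|_\infty=o(K^{-1})$, where $Q$ has a continuous positive density $w$ on $[0,1]$.
5. The penalty has order $m$, in the following sense:
   - (a) $\mu_N\lesssim h^{1-2m}$;
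   - (b) $\mu_j\ge c\,h\,j^{2m}$ for $j_0<j\le N$, with $c>0$ and $j_0$ fixed;
   - (c) $J(s_f)=O(1)$ for some splines $s_f\in\mathcal S$ with $\|f-s_f\|=O(h^m)$.
6. $\lambda_n=o(1)$.

ABS adopt the framework of Xiao (2019), but their list displays only part (a) of Assumption 5, together with bandedness. Their proof uses the other two parts as well. Part (c) is invoked as an assumption in the proof of their Lemma 4, for a particular $s_f$. Part (b) enters through the trace bound that they quote from Lemma 5.2 of Xiao (2019); see Remark 2. The theorem is false if either part is omitted (Section 4). Section A.3 verifies all three parts for P-splines and O-splines.

**Theorem 1** (Antwi Boasiako and Staudenmayer, 2022). *Suppose that $f\in\mathcal C^p[0,1]$, that $1\le m\le\min(p,q)$, and that Assumptions 1–6 hold. Then, for $0\le r\le\min(p,q-1)$,*
$$\mathbb E\|\hat f^{(r)}-f^{(r)}\|^2=O\!\left(\frac{K_e}{n}\right)+O\big(K^{-2(q-r)}\big)+o\big(K^{-2(p-r)}\big)+O\big\{\min(\lambda_n^2K^{2m+2r},\lambda_nK^{2r})\big\},$$
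*where $K_e=K^{2r}\min\{K,\lambda_n^{-1/(2m)}\}$ and the $o$ term refers to $K\to\infty$.*

The original statement has $1\le r\le q-2$, with $r\le p$ implicit. The proof occupies Sections A.1 and A.2.

### 3.3 Remarks

**Remark 1** (Rates). Let $p\le q$, $K\asymp n^{1/(2p+1)}$ and $\lambda_n=O(K^{-(p+m)})$. The bound is then $O(n^{-2(p-r)/(2p+1)})$, which is the optimal order, and the tuning does not involve $r$.

If instead $p=m$, $\lambda_n\asymp n^{-2m/(2m+1)}$ and $K\gtrsim n^{1/(2m+1)}$, the bound has order $K^{2r}n^{-2m/(2m+1)}$. For $r\ge1$, the theorem therefore gives the optimal rate in this scenario only when $K\asymp n^{1/(2m+1)}$.

**Remark 2** (Assumption 5(b)). We use this assumption only to prove (A.7), which is the trace bound that ABS quote. Conversely, suppose that (A.7) holds uniformly over $\lambda\in(0,1]$. In the notation of Section A.1, take $\lambda=1/\max(1,\rho_j)$. The first $j$ terms of the sum are each at least $1/4$, so $j^{2m}\lesssim\max(1,\rho_j)$, which gives 5(b). Thus 5(b) is equivalent to the validity of that trace bound.

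**Remark 3** (What the proof uses). Assumptions 1 and 2 play no role, and $P_m$ need not be banded. The design enters only through the conclusion of Lemma 3. For independent design points with density $w$, that conclusion holds with probability tending to one if $K\log n=o(n)$ (Huang and Su, 2021, Proposition 2.3). On that event, the theorem bounds the risk conditional on the design.

## 4. Examples

Take $p=q=4$, $m=2$, $r=1$, $\sigma>0$ and $x_i=i/n$. Use equally spaced knots with $K\asymp n^{1/3}$, and let $\lambda_n=n^{-4/5}$. Assumptions 1–4 and 6 hold, and the bound in Theorem 1 is $O(n^{-2/15})$. Both penalties below are banded and satisfy 5(a), yet in neither case does the risk tend to zero.

### 4.1 Omitting Assumption 5(b)

Let $P_m=0$ and $f=0$, so that 5(c) holds. By (2.1) and Lemma 3, the covariance matrix of the fitted B-spline coefficients has all its eigenvalues of order $K/n$. Each interior B-spline has $\|B_j'\|^2\asymp K$. Hence
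$$\mathbb E\|\hat f'-f'\|^2\gtrsim\frac Kn\sum_j\|B_j'\|^2\gtrsim\frac{K^3}{n}\asymp1.$$

### 4.2 Omitting Assumption 5(c)

Let $P_m$ be $h^{-3}$ times the identity and let $f(x)=x$, so that 5(b) holds. In (A.3), every $\rho_j$ has order $K^4$, so $\|\mathbb E\hat f\|_n\lesssim(\lambda_nK^4)^{-1}$. Lemmas 1(a) and 3 give $\|\mathbb E\hat f'\|\lesssim(\lambda_nK^3)^{-1}\asymp n^{-1/5}$. Hence
$$\mathbb E\|\hat f'-f'\|^2\ge\|\mathbb E\hat f'-1\|^2\to1.$$

## 5. Conclusion

The derivative bound of ABS follows from two facts. Each differentiation of a spline costs at most a factor of order $K$, and in a suitable basis the penalized fit shrinks each coordinate separately. The first fact is deterministic and does not involve the penalty, which explains why the tuning in Remark 1 is the same for every $r$. It also applies when $\lambda_n$ is chosen from the data. If $p\le q$ and $K\asymp n^{1/(2p+1)}$, then by Lemma 1(b) any rule that attains the optimal rate for $f$ attains it for these derivatives too.

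## Appendix

### A.1 Proof of Theorem

We first remove the derivative, then diagonalize the criterion, and finally bound three sums. Write $\lambda=\lambda_n$ and
$$k=\min(p,q-1),\qquad\delta=h^k\,\omega(f^{(k)},h).$$
If $p\ge q$, then $f^{(k)}$ is Lipschitz and $\delta=O(K^{-q})$. If $p<q$, uniform continuity gives $\delta=o(K^{-p})$. In both cases $\delta\lesssim h^m$.

By Lemma 2, there is $s\in\mathcal S$ with $\|f-s\|_\infty\lesssim\delta$. Assumption 5(a) and (2.1) give $J(g)\lesssim h^{-2m}\|g\|^2$ on $\mathcal S$. Since $\|s-s_f\|\lesssim h^m$, Assumption 5(c) yields $J(s)\le2J(s_f)+2J(s-s_f)\lesssim1$.

**Step 1: removing the derivative.** Lemma 1(b), the triangle inequality and Lemma 3 give
$$\|\hat f^{(r)}-f^{(r)}\|^2\lesssim K^{2r}\big(\|\hat f-s\|_n^2+\delta^2\big). \tag{A.1}$$

**Step 2: diagonalizing.** By Lemma 3 and (2.1), $\|B\alpha\|_n^2\asymp h|\alpha|^2$. So, for large $n$, the spectral theorem provides a basis $\phi_1,\dots,\phi_N$ of $\mathcal S$, orthonormal for $\langle\cdot,\cdot\rangle_n$, such that
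$$J\Big(\sum_ja_j\phi_j\Big)=\sum_j\rho_ja_j^2,\qquad0\le\rho_1\le\dots\le\rho_N.$$
The min–max principle, applied to $\alpha^TP_m\alpha/\|B\alpha\|_n^2$, gives $\rho_j\asymp\mu_j/h$ uniformly in $j$. By Assumption 5,
$$\rho_N\lesssim K^{2m},\qquad\rho_j\gtrsim j^{2m}\quad(j>j_0). \tag{A.2}$$

Put $b_j=\langle s,\phi_j\rangle_n$, $e_j=\langle f-s,\phi_j\rangle_n$ and $z_j=n^{-1}\sum_i\varepsilon_i\phi_j(x_i)$. Up to an additive constant, the criterion (2.2) at $g=\sum_ja_j\phi_j$ equals $\sum_j\{(a_j-b_j-e_j-z_j)^2+\lambda\rho_ja_j^2\}$. Minimizing term by term gives
$$\hat f=\sum_j\frac{b_j+e_j+z_j}{1+\lambda\rho_j}\,\phi_j. \tag{A.3}$$
Since $\mathbb Ez_j=0$ and $\mathbb Ez_j^2=\sigma^2/n$,
$$\begin{aligned}\mathbb E\|\hat f-s\|_n^2&=\sum_j\frac{(e_j-\lambda\rho_jb_j)^2+\sigma^2/n}{(1+\lambda\rho_j)^2}\\&\le2\sum_je_j^2+2\sum_j\frac{(\lambda\rho_j)^2b_j^2}{(1+\lambda\rho_j)^2}+\frac{\sigma^2}{n}\sum_j\frac1{(1+\lambda\rho_j)^2}.\end{aligned} \tag{A.4}$$

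**Step 3: the three sums.** For the approximation bias, Bessel's inequality gives
$$\sum_je_j^2\le\|f-s\|_n^2\lesssim\delta^2. \tag{A.5}$$
For the shrinkage bias, use $t^2/(1+t)^2\le t\min(t,1)$ for $t\ge0$, together with (A.2):
$$\sum_j\frac{(\lambda\rho_j)^2b_j^2}{(1+\lambda\rho_j)^2}\le\min(\lambda\rho_N,1)\,\lambda J(s)\lesssim\min(\lambda^2K^{2m},\lambda). \tag{A.6}$$
The variance sum has $N\lesssim K$ terms, each at most one. If $\lambda>0$, then by (A.2) it is also at most
$$j_0+\int_0^\infty\frac{dx}{(1+c\lambda x^{2m})^2}=j_0+C\lambda^{-1/(2m)}.$$
As $\lambda$ is bounded, it follows that
$$\sum_j\frac1{(1+\lambda\rho_j)^2}\lesssim\min\{K,\lambda^{-1/(2m)}\}. \tag{A.7}$$

Taking expectations in (A.1) and inserting (A.4)–(A.7), we obtain
$$\mathbb E\|\hat f^{(r)}-f^{(r)}\|^2\lesssim K^{2r}\left[\frac{\min\{K,\lambda^{-1/(2m)}\}}{n}+\delta^2+\min(\lambda^2K^{2m},\lambda)\right].$$
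Since $\delta^2=O(K^{-2q})+o(K^{-2p})$, this is the stated bound. ∎

### A.2 Technical Lemmas

**Lemma 1.** *Let $0\le r\le k$.*

*(a) If $u$ is a polynomial of degree less than $q$ on each knot interval, not necessarily continuous at the knots, then $\|u^{(r)}\|\lesssim h^{-r}\|u\|$. Derivatives are taken piecewise.*

*(b) Uniformly over $g\in\mathcal S$, $\ \|g^{(r)}-f^{(r)}\|\lesssim h^{-r}(\|g-f\|+\delta)$.*

**Proof of Lemma 1.** (a) Differentiation is bounded on the finite-dimensional space of polynomials of degree less than $q$ in $L_2[0,1]$. Rescale to each knot interval, sum the squared inequalities, and use Assumption 3.

(b) On each knot interval, let $T$ be the Taylor polynomial of $f$ of degree $k$ at the left endpoint. Then $|f^{(k)}-T^{(k)}|\le\omega(f^{(k)},h)$. Repeated integration gives $|f^{(l)}-T^{(l)}|\le h^{-l}\delta$ for $0\le l\le k$. Applying (a) to $g-T$,
$$\|g^{(r)}-f^{(r)}\|\lesssim h^{-r}\|g-T\|+h^{-r}\delta\le h^{-r}(\|g-f\|+2\delta).\qquad∎$$

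**Lemma 2.** *For any integers $0\le k<q$ and any $f\in\mathcal C^k[0,1]$, some spline $s$ of order $q$ on the given knots satisfies $\|f-s\|_\infty\le q^{k+1}h^k\omega(f^{(k)},h)$.*

**Proof of Lemma 2.** Choose $\tau_j\in[0,1]$ in the support of $B_j$, and set $Vg=\sum_jg(\tau_j)B_j$. Then $Vg(x)$ is an average of values of $g$ at points within $qh$ of $x$, so $\|g-Vg\|_\infty\le q\,\omega(g,h)$. This settles the case $k=0$.

For $k\ge1$, let $u$ be the spline of order $q-1$ that the induction hypothesis provides for $f'$. Let $U$ be an antiderivative of $u$, and put $s=U+V(f-U)$. Then
$$\|f-s\|_\infty\le q\,\omega(f-U,h)\le qh\|f'-u\|_\infty\le q^{k+1}h^k\omega(f^{(k)},h).\qquad∎$$

**Lemma 3.** *Uniformly over $g\in\mathcal S$, $\ \|g\|_n\asymp\|g\|$.*

**Proof of Lemma 3.** Integrate the identity $g(x)^2=g(1)^2-2\int_x^1gg'$ against $dQ_n-dQ$. By Fubini's theorem and the Cauchy–Schwarz inequality,
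$$\left|\|g\|_n^2-\int_0^1g^2w\right|=\left|2\int_0^1gg'\,(Q_n-Q)\right|\le2\|Q_n-Q\|_\infty\|g\|\,\|g'\|.$$
The right side is $o(1)\|g\|^2$, by Assumption 4 and Lemma 1(a). The claim follows because $w$ is bounded away from zero and infinity. ∎

### A.3 Assumption 5 for the Standard Penalties

This section is not needed for the proof of Theorem 1. It confirms that the theorem applies to the two penalties of Section 2.2. In both cases, take $s_f=s=B\beta$ from Lemma 2, so that $\|f-s\|_\infty\lesssim h^m$.

**P-splines.** Here $P_m=h^{1-2m}D^TD$, where $D$ is the matrix of $\Delta^m$. Its operator norm is at most $2^m$, which gives (a).

For (b), add $m$ rows to $D$ to form the cyclic difference matrix $\tilde D$. The matrix $\tilde D^T\tilde D$ is circulant, and its $i$th smallest eigenvalue is
$$\{2\sin(\pi\lfloor i/2\rfloor/N)\}^{2m}\ge(4\lfloor i/2\rfloor/N)^{2m}.$$
It differs from $D^TD$ by a matrix of rank at most $m$. Interlacing, with $i=j-m$, gives $\mu_j\ge h^{1-2m}(j/N)^{2m}\gtrsim hj^{2m}$ for $j\ge2m+2$.

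For (c), fix $j$. The supports in $[0,1]$ of $B_{j-m},\dots,B_j$ lie in an interval of length $O(h)$. Let $T=B\gamma$ be the Taylor polynomial of $f$ of degree $m-1$ at a point of that interval. There $|s-T|\lesssim h^m$, so (2.1) gives $|\beta_l-\gamma_l|\lesssim h^m$ for $j-m\le l\le j$.

On equally spaced knots, differentiation lowers the order of a spline by one and applies $h^{-1}\Delta$ to its coefficients (Eilers and Marx, 1996). Since $T^{(m-1)}$ is constant, its coefficients are all equal, and so $\Delta^m\gamma=0$. Thus $|\Delta^m\beta_j|\lesssim h^m$ uniformly in $j$, and $J(s)\lesssim h^{1-2m}Nh^{2m}\lesssim1$.

**O-splines.** Here $m\le k$. Part (a) follows from Lemma 1(a) and (2.1). Part (c) follows from Lemma 1(b) with $g=s$ and $r=m$.

For (b), let $j>m$ and cut $[0,1]$ into $l=\lfloor(j-1)/m\rfloor$ equal pieces. Require $g,g',\dots,g^{(m-1)}$ to vanish at the left endpoint of each piece. This defines a subspace of $\mathcal S$ of codimension less than $j$. On it, $m$ integrations and the Cauchy–Schwarz inequality give $\|g\|\le l^{-m}\|g^{(m)}\|$. The min–max principle and (2.1) yield $\mu_j\gtrsim hl^{2m}\gtrsim hj^{2m}$.
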